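# Sharp Growth Conditions for Joint Mean and Correlation Regression with Weakly or Strongly Dependent Responses

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tho, Hui and Zou (2024) proposed a joint estimator of response-specific mean coefficients and common correlation regression parameters, and derived its normal limit for $n$ clusters and $p=o(n^{1/2})$ responses. We show that the exact range for their estimator is $p=o(n)$. For analytic link and variance functions, we construct a corrected estimator with the same limit whenever $\log p=o(n)$. No estimator of the correlation parameters retains the rate $\sqrt{np}$ uniformly once $\log p\ge 24n$. A second version of the corrected estimator allows unknown dispersions, dense similarity matrices and strong dependence. Its rate is $\sqrt{np_*}$, where $p_*$ is an effective number of responses, and it needs only $\log p_*=o(n)$, so $p$ is unrestricted when $p_*$ is bounded. The theory uses slightly more than four moments and no independent component structure, and it provides consistent standard errors.

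## 1. Introduction

Many studies record far more responses than sampling units. An ecological survey, for instance, may count thousands of taxa at a few hundred sites, and ask both how each taxon responds to the environment and whether similar taxa vary together. Tho, Hui and Zou (2024), henceforth THZ, addressed such questions by combining generalized estimating equations (Liang and Zeger, 1986) with covariance regression (Zou et al., 2017). Each of the $p$ responses has its own mean coefficients, and the correlation matrix is linear in known similarity matrices. Their main theorem gives joint asymptotic normality, at rates $\sqrt n$ and $\sqrt{np}$, when $p=o(n^{1/2})$.

That theorem has three further restrictions. The dispersions are known. The standardized responses are linear transformations of independent and identically distributed variables, which is impossible if, say, the first response is binary with a mean that varies between clusters. The similarity matrices have bounded row sums, which excludes the matrix built from a categorical trait with a fixed number of levels. We know of no later improvement for this model. Zou et al. (2025) need no relation between $n$ and $p$ in covariance regression, but take the means as known.

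The difficulty with large $p$ is the incidental parameter problem of Neyman and Scott (1948). In panel data, bias appears when the number of units is comparable to the number of periods, and it can be reduced analytically or by the jackknife (Hahn and Newey, 2004; Dhaene and Jochmans, 2015). Bonhomme et al. (2026) construct moment functions orthogonal to any chosen order from identically distributed copies of the data. Beyhum et al. (2026) obtain exponentially small bias for average effects, given a known likelihood and independent units. In our setting the clusters are not identically distributed, there is no likelihood, and the dependence between units is itself the target.

In this article, we make four advances on the theorem of THZ.

1. Their estimator has its stated limit for $p=o(n)$, and this range is sharp (Theorem 1 and Proposition 1).
2. A corrected estimator has the same limit, with the same covariance matrix, for $\log p=o(n)$ (Theorem 2).
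3. With unknown dispersions, dense similarity matrices and strong dependence, the rate and the growth condition depend only on an effective number of responses (Theorem 3).
4. For binary responses, no estimator attains the rate $\sqrt{np}$ uniformly when $\log p\ge24n$ (Theorem 4).

None of these results assumes independent components. We do assume more smoothness than THZ: one more derivative in Theorem 1, and analyticity in Theorems 2 and 3. All the link and variance functions they list are analytic, and Proposition 1 shows that some extra smoothness is needed even in their range.

Our correction expands around a pilot estimate and estimates each factor of the expansion from a separate subsample. This idea comes from functional estimation (Robins et al., 2008; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). We replace the Taylor expansion by a divided-difference recursion, which lets every subsample have a different design, and we control its error across dependent responses. The pilot uses the median device of Nemirovski and Yudin (1983). The lower bound uses moment-matching priors, as in Lepski, Nemirovski and Spokoiny (1999).

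Section 2 gives the model and the limit theorems, and Section 3 constructs the corrected estimator. Section 4 establishes sharpness, and Section 5 concludes. The conditions are in the Appendix and the proofs are in the Supplementary Material that follows it.

## 2. The Joint Mean and Correlation Regression Model

Let $Y_i=(Y_{i1},\dots,Y_{ip})^\top$, $i=1,\dots,n$, be independent, with fixed covariates $x_i\in\mathbb R^d$. Let $W_1,\dots,W_K$ be symmetric $p\times p$ matrices with zero diagonals. For a link $g$ and a variance function $h$, write $\mu=g^{-1}$ and $\sigma^2(\cdot,\phi)=h\{\mu(\cdot);\phi\}$. The model is

$$
E(Y_{ij})=\mu(x_i^\top\beta_j),\quad \operatorname{Var}(Y_{ij})=\sigma^2(x_i^\top\beta_j,\phi_j),\quad \operatorname{Corr}(Y_i)=R=I_p+\sum_{k=1}^K\rho_kW_k. \tag{2.1}
$$

Limits are taken as $n\to\infty$ with $d,K,g,h$ fixed. Everything else may depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $c,C$ for positive constants free of $n,p,i,j$.

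### 2.1 Estimating Equations

Let $\gamma_j=(\beta_j,\phi_j)$ be the true value and $\zeta_j=(b_j,\varphi_j)$ a generic one. Define

$$
e_{ij}(\zeta_j)=\frac{Y_{ij}-\mu}{\sigma},\qquad D_{ij}(\zeta_j)=\frac{\mu'}{\sigma}x_i,\qquad s_{ij}(\zeta_j)=\frac{\sigma'}{\sigma}x_i.
$$

Here the functions are evaluated at $(x_i^\top b_j,\varphi_j)$, and a prime denotes the derivative in the first argument. An omitted argument means the true value. Note that $\partial e_{ij}/\partial b_j=-D_{ij}-e_{ij}s_{ij}$. Put $e_i=(e_{i1},\dots,e_{ip})^\top$, $D_i=\operatorname{diag}(D_{i1}^\top,\dots,D_{ip}^\top)$ and $\bar s_j=n^{-1}\sum_is_{ij}$.

Set $W_0=I_p$ and $\Sigma(a)=\sum_{k=0}^Ka_kW_k$. Let $A_0,\dots,A_K$ be the matrices in the span of the $W_k$ with $\operatorname{tr}(A_kW_{k'})=1\{k=k'\}$. Then $A_0=I_p/p$, and the other $A_k$ have zero diagonals. With the dispersions fixed at their known values, the equations of THZ are

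$$
\sum_{i=1}^nD_i(b)^\top\Sigma(a)^{-1}e_i(b)=0,\qquad a_k=\frac1n\sum_{i=1}^ne_i(b)^\top A_ke_i(b),\quad k=0,\dots,K. \tag{2.2}
$$

A solution $(\hat\beta,\hat\alpha)$ gives their estimator $\hat\theta=(\hat\beta,\hat\rho)$, where $\hat\rho_k=\hat\alpha_k/\hat\alpha_0$.

All our limits are described by one family of influence functions. Given a working matrix $V$ and numbers $t_{kj}$, let $H=n^{-1}\sum_iD_i^\top V^{-1}D_i$. Let $G_k\in\mathbb R^{pd}$ have blocks $G_{kj}=-2\{(A_kR)_{jj}-t_{kj}\}\bar s_j$, and set

$$
\eta_i=H^{-1}D_i^\top V^{-1}e_i,\qquad \xi_{ik}=e_i^\top A_ke_i-\rho_k-\sum_jt_{kj}(e_{ij}^2-1)+G_k^\top\eta_i. \tag{2.3}
$$

We use two choices.

- **Weighting I** (known dispersions) takes $V=R$ and $t_{kj}=\rho_k/p$. Then (2.3) is the linearization of $\hat\theta$.
- **Weighting II** (unknown dispersions) takes $V=I_p$ and $t_{kj}=(A_kR)_{jj}$. Then $G_k=0$, and $\xi_{ik}$ is a weighted sum of the classical influence functions of sample correlations.

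### 2.2 Asymptotic Theory

Condition 1 measures the dependence between responses by a number $\Lambda\in[1,p]$. We call $p_*=p/\Lambda$ the effective number of responses. The setting of THZ has $\Lambda=1$, while $\Lambda=p$ permits arbitrary dependence within a cluster.

Let $\mathcal S$ be a set of $q$ responses, with $q$ fixed. Let $\theta_{\mathcal S}$ collect $(\beta_j)_{j\in\mathcal S}$ and $\rho$, and let $\omega_i$ collect the corresponding entries of (2.3). Define

$$
Z=\operatorname{diag}(\sqrt n\,I_{qd},\sqrt{np_*}\,I_K),\qquad \bar\omega=\frac1n\sum_i\omega_i,\qquad \Omega=\operatorname{Cov}(Z\bar\omega).
$$

Under weighting I with $\Lambda=1$, $\Omega$ is the covariance matrix in Theorem 2 of THZ. The conclusion we seek for an estimator $\theta^\dagger$ is

$$
Z(\theta^\dagger_{\mathcal S}-\theta_{\mathcal S})=Z\bar\omega+o_P(1),\qquad \Omega^{-1/2}Z(\theta^\dagger_{\mathcal S}-\theta_{\mathcal S})\xrightarrow{d}N(0,I_{qd+K}). \tag{2.4}
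$$

**Theorem 1.** *Assume Conditions 1–6 with weighting I, where Condition 4 may be weakened to $\mu\in C^3$ and $0<\sigma\in C^2$. Let $p=o(n)$. With probability tending to one, (2.2) has a solution with $\max_j|\hat\beta_j-\beta_j|\le n^{-1/4}$ and $\Sigma(\hat\alpha)$ positive definite. For every sequence of solutions with $\max_j|\hat\beta_j-\beta_j|=o_P(1)$, the estimator $\hat\theta$ satisfies (2.4).*

Beyond this range, $\hat\rho$ can have a bias of order $1/n$ that is no longer negligible. Section 3 constructs a corrected estimator $\tilde\theta$ and a covariance estimator $\tilde\Omega$. The next two theorems are our main results.

**Theorem 2.** *Assume Conditions 1–6 with weighting I, and let $\log p=o(n)$. Then $\tilde\theta$ satisfies (2.4) and $\tilde\Omega-\Omega=o_P(1)$. With probability tending to one, $I_p+\sum_k\tilde\rho_kW_k$ is a positive definite correlation matrix.*

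**Theorem 3.** *Assume Conditions 1–5 with weighting II, let the dispersions be unknown, and let $\log p_*=o(n)$. Then $\tilde\theta$ satisfies (2.4) and $\tilde\Omega-\Omega=o_P(1)$.*

Theorem 2 shows that the larger range costs nothing in asymptotic variance. Theorem 3 does not require bounded row sums of the $W_k$ or bounded eigenvalues of $R$. When $p_*$ is bounded, it places no restriction on $p$.

## 3. Estimation Procedure

Choose an integer $L\to\infty$ such that

$$
m=\lceil n/L^{3/2}\rceil\quad\text{satisfies}\quad m/\log(np_*)\to\infty. \tag{3.1}
$$

If $\log p_*=o(n)$, then $L=\lceil\{n/\log(np_*)\}^{1/2}\rceil$ works, as does any more slowly diverging choice. Put $N=mL\sim n/\sqrt L$.

**Step 1: partition.** Lemma 1 provides a positive fraction of the clusters, arranged in disjoint $d$-tuples with well-conditioned designs. Call a union of $L$ such tuples a cell. Form disjoint sets $J_0,\dots,J_m$, where $J_0$ has $m$ cells and $J_l$ has $\lceil m/2^l\rceil$ cells for $l\ge1$. These sets use at most $3dN=o(n)$ clusters. Let $\mathcal I$ contain all other clusters.

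**Step 2: pilot.** For a set $J$ of clusters, let

$$
T_{Jj}=\frac1{|J|}\sum_{i\in J}\binom{x_iY_{ij}}{Y_{ij}^2},\qquad M_J(b,\varphi)=\frac1{|J|}\sum_{i\in J}\binom{x_i\,\mu(x_i^\top b)}{\mu^2(x_i^\top b)+\sigma^2(x_i^\top b,\varphi)},
$$

so that $ET_{Jj}=M_J(\gamma_j)$. For each cell $J$ of $J_0$, minimize $|T_{Jj}-M_J(\cdot)|$ over the box $\Gamma$ of Condition 3. Let $\check\gamma_j\in\Gamma$ be the coordinatewise median of the $m$ minimizers, and put

$$
\check\rho_k=|J_0|^{-1}\sum_{i\in J_0}e_i(\check\gamma)^\top A_ke_i(\check\gamma).
$$

A check on any other quantity means that it is evaluated at $(\check\gamma,\check\rho)$.

**Step 3: correction.** For $l=1,\dots,m$, define

$$
S_{lj}=T_{J_lj}-M_{J_l}(\check\gamma_j),\qquad Q_{lj}(z)=\int_0^1\dot M_{J_l}(\check\gamma_j+yz)\,dy,
$$

where $\dot M_J$ is the Jacobian of $M_J$. Consider an analytic function $F(\zeta_j,\zeta_{j'})$ of the parameters of two responses. For $z=(z',z'')\in\mathbb C^{2d+2}$, put

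$$
f_0(z)=F(\check\gamma_j+z',\check\gamma_{j'}+z''),\quad S_l=\binom{S_{lj}}{S_{lj'}},\quad Q_l(z)=\operatorname{diag}\{Q_{lj}(z'),Q_{lj'}(z'')\}.
$$

Let $\Delta f$ be the vector of divided differences

$$
\Delta_af(z)=\{f(z_1,\dots,z_a,0,\dots,0)-f(z_1,\dots,z_{a-1},0,\dots,0)\}/z_a,
$$

extended by continuity, so that $f(z)=f(0)+z^\top\Delta f(z)$. We estimate $F(\gamma_j,\gamma_{j'})$ by

$$
\mathcal TF=\sum_{l=0}^mf_l(0),\qquad f_l(z)=\{Q_l(z)^{-1}S_l\}^\top\Delta f_{l-1}(z). \tag{3.2}
$$

A function of one response is treated as the case $j'=j$, with no dependence on the second argument. Sums are treated term by term. Only Taylor coefficients of degree at most $m$ enter (3.2), so the recursion takes polynomially many operations in $m$ for each term.

**Step 4: averaging.** For $i\in\mathcal I$, let $F_i=(F_i^\beta,F^\rho_{i1},\dots,F^\rho_{iK})$, where

$$
\begin{aligned}
F_i^\beta(\zeta)&=b+\check H^{-1}\check D_i^\top\check V^{-1}e_i(\zeta),\\
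F_{ik}^\rho(\zeta)&=e_i(\zeta)^\top A_ke_i(\zeta)-\sum_j\check t_{kj}\{e_{ij}^2(\zeta_j)-1\}+\check G_k^\top\check H^{-1}\check D_i^\top\check V^{-1}e_i(\zeta).
\end{aligned}
$$

Under weighting I, the known $\phi_j$ replaces $\varphi_j$ in these functions. The inverses exist with probability tending to one, and may be defined arbitrarily otherwise. The corrected estimator is

$$
\tilde\theta=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\mathcal TF_i.
$$

Let $\tilde\Sigma$ be the sample covariance matrix of the entries of $\mathcal TF_i$ corresponding to $\theta_{\mathcal S}$, and set $\tilde\Omega=Z\tilde\Sigma Z/n$. Wald statistics use only $\tilde\Sigma/n$, so $p_*$ enters the procedure only through (3.1).

## 4. Sharpness of the Growth Conditions

### 4.1 Gaussian Responses

Take $d=K=1$, $x_i=1$, the identity link and $\phi_j=1$. For $0<\nu\le1$, let

$$
h(y;\phi)=\phi/f(y)^2,\qquad f(y)=1+|\sin y|^{1+\nu}.
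$$

Let the responses form $p/3$ independent Gaussian triples with means $(\pi/2,\pi/2,0)$. Let $W_1$ link the first two members of each triple with weight one, and let $\rho_1=1/2$.

**Proposition 1.** *In this model, $\hat\theta$ satisfies neither statement in (2.4) if $\liminf p/n^\nu>0$.*

For $\nu=1$ all our conditions hold, so the range in Theorem 1 cannot be enlarged. Since $f'$ vanishes at the true means, the model also meets the five conditions of THZ for every $\nu$. Taking $\nu<1/2$ shows that a merely continuously differentiable variance function does not suffice even for $p=o(n^{1/2})$.

The rate in Theorem 3 is exact at every strength of dependence. Take Gaussian responses in independent groups of size $\Lambda\ge2$, let $W_1$ indicate a common group, and fix $\rho_1\in(0,1)$. Then $\xi_{i1}=e_i^\top Be_i$ with $B=A_1-\rho_1I_p/p$. The indicator of each group is an eigenvector of $BR$ with eigenvalue $(1-\rho_1)\{1+(\Lambda-1)\rho_1\}/p$. Hence

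$$
\operatorname{Var}(\xi_{i1})=2\operatorname{tr}\{(BR)^2\}\ge2\rho_1^2(1-\rho_1)^2/p_*.
$$

Gaussian linear and quadratic forms are uncorrelated and $\lambda_{\min}(R)=1-\rho_1$, so Condition 5 holds. The case $\Lambda=p$ is compound symmetry with any number of responses.

### 4.2 Binary Responses

For even $p$, let $\mathcal P_{n,p}$ be the following family of logistic models with $d=K=1$ and $x_i=1$. The responses form $p/2$ independent binary pairs, and $W_1$ links the members of each pair with weight one. All success probabilities lie in $[1/4,3/4]$, and $0\le\rho_1\le1/4$. The four cell probabilities of each pair are bounded below, and Conditions 1–6 hold uniformly.

**Theorem 4.** *For all sufficiently large $n$, every even $p$ and every estimator $\rho^\dagger$,*

$$
\sup_{P\in\mathcal P_{n,p}}P\{|\rho^\dagger-\rho_1|\ge p^{-1/4}\exp(-6n)\}\ge2/5.
$$

If $\log p\ge24n$, this error multiplied by $\sqrt{np}$ is at least $\sqrt n$. Thus the growth conditions in Theorems 2 and 3 cannot be weakened from $o(n)$ to $O(n)$, whatever estimator is used.

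## 5. Conclusion

The joint estimator of THZ can lose its centred normal limit when $p$ reaches order $n$. The model itself supports that limit until $\log p$ reaches order $n$. Under strong dependence, an effective number of responses takes the place of $p$.

Our results are asymptotic, and we have not studied finite-sample performance or the practical choice of $L$. We have also left open the regime in which $\log p/n$ tends to a small positive constant, and the behaviour of the uncorrected equations (2.2) with dense similarity matrices.

## Appendix

We use six conditions, which are discussed in Section S1. Write $\|X\|_{L^s}=(E|X|^s)^{1/s}$.

**Condition 1.** For some fixed $\epsilon>0$ and some $\Lambda=\Lambda_n\in[1,p]$, we have $\|e_{ij}\|_{L^{4+2\epsilon}}\le C$ and, for all $u,v\in\mathbb R^p$ and $k\ge1$,

$$
\Big\|\sum_j\{u_je_{ij}+v_j(e_{ij}^2-1)\}\Big\|^2_{L^{2+\epsilon}}\le C\Lambda(|u|^2+|v|^2),\qquad \|e_i^\top A_ke_i-\rho_k\|^2_{L^{2+\epsilon}}\le C\Lambda/p.
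$$

**Condition 2.** $|x_i|\le C$ and $\lambda_{\min}(n^{-1}\sum_ix_ix_i^\top)\ge c$. The $W_k$ are linearly independent with bounded entries, and $\|A_k\|_\infty\le C/p$.

**Condition 3.** Every $\gamma_j$ lies in a fixed, known, compact box $\Gamma\subset\mathbb R^d\times(0,\infty)$.

**Condition 4.** The functions $\mu$ and $\sigma$ are real analytic, and $\mu'$, $\sigma$ and $\partial\sigma/\partial\phi$ are positive.

**Condition 5.** $\lambda_{\min}(\Omega)\ge c$.

**Condition 6.** $\Lambda=1$, and $\|W_k\|_\infty$, $\|R^{-1}\|_\infty$ and $\|H^{-1}\|_\infty$ are bounded, where $H$ is formed with $V=R$.

## Supplementary Material

### S1. Discussion of the Conditions

We use two standard inequalities for $s\ge2$. For independent centred variables, the Marcinkiewicz–Zygmund inequality gives

$$
\Big\|\sum_iX_i\Big\|_{L^s}^2\le C_s\sum_i\|X_i\|_{L^s}^2. \tag{S.1}
$$

If $\varepsilon$ has independent standardized entries with bounded moments of order $2s$, then $\|\varepsilon^\top B\varepsilon-\operatorname{tr}B\|_{L^s}^2\le C\operatorname{tr}(BB^\top)$ (Bai and Silverstein, 2010, Lemma B.26).

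The conditions of THZ imply ours, apart from smoothness and the explicit box $\Gamma$. They bound $\|W_k\|_\infty$ and the row sums of the inverse of the scaled expected Jacobian of their equations. That Jacobian is block triangular, with diagonal blocks $-H$ and $-p^{-1}(\operatorname{tr}W_kW_{k'})$. This gives the bounds on $H^{-1}$ and $A_k$, and a diagonal block of $H$ gives the eigenvalue bound on the design. They also assume $e_i=L_0\varepsilon_i$, with $\varepsilon_i$ as above for some $s>2$, and bounded row and column sums for $L_0$ and $L_0^{-1}$. This bounds $\|R^{-1}\|_\infty$, and the two inequalities give Condition 1 with $\Lambda=1$. Their eigenvalue condition gives Condition 5.

The bound on $A_k$ holds whenever, for some $w=w_n$, we have $\|W_k\|_\infty\le Cw$ and the Gram matrix $(\operatorname{tr}W_kW_{k'})_{k,k'\ge1}$ has smallest eigenvalue at least $cpw$. The choice $w=p$ covers dense similarity matrices.

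Given this bound and the marginal moments, Condition 1 always holds with $\Lambda=p$, by Minkowski's inequality. It also holds for a $\Lambda$-dependent sequence of responses, discrete or continuous, when the $W_k$ have bandwidth $\Lambda$. To see this, cut the index $j$ into segments of length $3\Lambda$ and apply (S.1) separately to the odd and the even segments.

### S2. Technical Lemmas

This section assumes Conditions 1–4 and (3.1). Let $\Gamma_r$ be the union of the open complex polydiscs of radius $r$ centred in $\Gamma$.

**Lemma 1.** *For large $n$ there are at least $cn$ disjoint $d$-tuples of clusters, each with $\lambda_{\min}(\sum x_ix_i^\top)\ge c$. There is a fixed $r>0$ such that the following hold for every union $J$ of these tuples and all $\zeta,\zeta'\in\Gamma$.*

*(a) $|\zeta-\zeta'|\le C|M_J(\zeta)-M_J(\zeta')|$.*

*(b) The inverse of $\int_0^1\dot M_J(\zeta+yz)\,dy$ is holomorphic and bounded by $C$ for $\max_a|z_a|<r$.*

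*(c) The function $e_{ij}(\cdot)$ is holomorphic on $\Gamma_r$ and bounded there by $C(1+|e_{ij}|)$.*

*Proof.* Let $c_0$ be the eigenvalue bound in Condition 2. While only a small fixed fraction of the clusters has been used, the unused ones satisfy $\lambda_{\min}(\sum x_ix_i^\top)\ge c_0n/2$. Every proper subspace is then at distance at least $(c_0/2)^{1/2}$ from some unused $x_i$. Build each tuple by repeatedly adding the unused $x_i$ farthest from the span of its current members. Its Gram determinant is at least $(c_0/2)^d$. Its eigenvalues are bounded above, and hence also below.

On $\Gamma$, the matrix $\dot M_J$ is bounded and block triangular. Its diagonal blocks are $|J|^{-1}\sum\mu'x_ix_i^\top\succeq cI_d$ and $|J|^{-1}\sum\partial\sigma^2/\partial\phi\ge c$. Its average along a segment in $\Gamma$ has the same properties, and so has a bounded inverse. This proves (a).

The arguments $(x_i^\top b,\varphi)$ lie in a fixed compact rectangle. On a complex neighbourhood of it, $\mu$, $\sigma$ and $1/\sigma$ are holomorphic, bounded, and have bounded first and second derivatives. This gives (c). It also shows that the matrix in (b) is within $Cr$ of $\dot M_J(\zeta)$, which proves (b) for small $r$. ∎

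**Lemma 2.** *There is a constant $C_1$ such that $P(|\check\gamma_j-\gamma_j|>y/\sqrt L)\le(C_1/y)^m$ for all $y>0$. Moreover, $\check\rho-\rho=O_P(L^{-1/2})$.*

*Proof.* By Lemma 1(a), the minimizer from cell $J$ is within $C|T_{Jj}-M_J(\gamma_j)|$ of $\gamma_j$. Its mean squared error is therefore at most $C/L$. On the event in the statement, at least $m/2$ of the independent minimizers have error above $y/\sqrt{(d+1)L}$. This has probability at most $2^m(C/y^2)^{m/2}$, which proves the first claim.

Integration gives $E|\check\gamma_j-\gamma_j|^2\le C/L$ for $m\ge3$. By the Cauchy–Schwarz inequality,

$$
E|e_{ij}(\check\gamma_j)e_{ij'}(\check\gamma_{j'})-e_{ij}e_{ij'}|\le CL^{-1/2}.
$$

Since $\sum_{j,j'}|(A_k)_{jj'}|\le C$, we obtain $E|\check\rho_k-\rho_k|\le C(L^{-1/2}+N^{-1/2})$. ∎

Let $E_0$ denote expectation given the pilot sample, and put $\|X\|_0=(E_0|X|^2)^{1/2}$.

**Lemma 3.** *Let $F(\zeta)=\sum_{j,j'}F_{jj'}(\zeta_j,\zeta_{j'})$. Suppose each term is determined by the clusters in $J_0\cup\mathcal I$, is holomorphic on $\Gamma_r^2$, is real at real arguments, and satisfies $\|\sup|F_{jj'}|\|_0\le w_{jj'}$. Put $w_j=\sum_{j'}(w_{jj'}+w_{j'j})$. There is a constant $C_2\ge1$ such that, with $\mathcal B=\{j:|\check\gamma_j-\gamma_j|>2C_1C_2/\sqrt L\}$ and for large $n$,*

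$$
\|\mathcal TF-F(\gamma)\|_0^2\le\frac{C\Lambda}{N}\sum_j\Big\{\|\nabla_jF(\gamma)\|_0^2+\frac{w_j^2}{L}\Big\}+C\Big(2^{-m}\sum_jw_j+C_2^m\sum_{j\in\mathcal B}w_j\Big)^2. \tag{S.2}
$$

*Here $\nabla_j$ is the gradient in $\zeta_j$, and the constants do not depend on $F$. If $F$ involves only one response, $\Lambda$ may be replaced by one.*

*Proof.* Fix a pair $(j,j')$, and let $[f]$ be the supremum of $|f|$ on the polydisc of radius $r$ about zero. The Schwarz lemma gives $[\Delta_af]\le2[f]/r$. By Lemma 1(b),

$$
[f_l]\le C|S_l|\,[f_{l-1}].
$$

Given the pilot sample, $S_l$ is independent of $f_{l-1}$, and $\|S_l\|_0\le C$. Hence $\|\mathcal TF_{jj'}-F_{jj'}(\gamma_j,\gamma_{j'})\|_0\le C_2^mw_{jj'}$ for some $C_2\ge1$, which we now fix. Call a pair bad if it has a member in $\mathcal B$, and good otherwise. The bad pairs contribute at most $C_2^m\sum_{j\in\mathcal B}w_j$ in norm.

For a good pair, put $u_j=\gamma_j-\check\gamma_j$ and $u=(u_j,u_{j'})$. Then $|u|\le C/\sqrt L<r/2$ and $E_0S_l=Q_l(u)u$. Since $|J_l|\ge L$, we have $\|S_l\|_0^2\le C/L$, and therefore

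$$
\|[f_l]\|_0\le(C/L)^{l/2}w_{jj'}. \tag{S.3}
$$

Let $U_{lj}=Q_{lj}(u_j)^{-1}(S_{lj}-E_0S_{lj})$, and let $U_l$ stack $U_{lj}$ and $U_{lj'}$. By (3.2),

$$
f_l(u)=(u+U_l)^\top\Delta f_{l-1}(u)=f_{l-1}(u)-f_{l-1}(0)+U_l^\top\Delta f_{l-1}(u).
$$

Summing over $l$ gives the exact identity

$$
\mathcal TF_{jj'}-F_{jj'}(\gamma_j,\gamma_{j'})=\sum_{l=1}^mU_l^\top\Delta f_{l-1}(u)+f_m(0)-f_m(u). \tag{S.4}
$$

We sum (S.4) over the good pairs. By (S.3), its last two terms contribute at most $2^{-m}\sum_jw_j$ in norm once $L$ is large.

The centred versions of $Y_{ij}$ and $Y_{ij}^2$ are linear combinations of $e_{ij}$ and $e_{ij}^2-1$ with bounded coefficients. Also $|J_l|\ge N/2^l$. So for real vectors $y_j$ that are independent of the clusters in $J_l$ given the pilot sample, Condition 1 gives

$$
\Big\|\sum_{j\notin\mathcal B}U_{lj}^\top y_j\Big\|_0^2\le\frac{C\Lambda2^l}{N}\sum_j\|y_j\|_0^2. \tag{S.5}
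$$

For a single response this holds with $\Lambda=1$, by the marginal moment bound.

The $l$th terms of (S.4), collected by response, have the form in (S.5) with $\|y_j\|_0\le C(C/L)^{(l-1)/2}w_j$. Summing the resulting geometric series, the terms with $l\ge2$ have total squared norm at most $C\Lambda(NL)^{-1}\sum_jw_j^2$.

For $l=1$, Cauchy's estimates give $|\Delta f_0(u)-\nabla f_0(u)|\le C|u|[f_0]$. Hence

$$
y_j=\nabla_jF(\gamma)+y_j'-y_j'',
$$

where $\|y_j'\|_0\le Cw_j/\sqrt L$ and $y_j''$ is the part of $\nabla_jF(\gamma)$ due to bad pairs. Apply (S.5) to the first two parts. For the third, conditional independence and Minkowski's inequality give

$$
\Big\|\sum_{j\notin\mathcal B}U_{1j}^\top y_j''\Big\|_0\le C\sum_j\|y_j''\|_0\le C\sum_{j\in\mathcal B}w_j.
$$

Combining these bounds proves (S.2). ∎

### S3. Proofs of the Main Results

The influence function of a coordinate $\vartheta$ of $\theta_{\mathcal S}$ has the form

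$$
\omega_i^\vartheta=e_i^\top Ae_i-\operatorname{tr}(AR)-\sum_jt_j(e_{ij}^2-1)+c_i^\top e_i.
$$

- For $\vartheta=\lambda^\top\beta$, with $\lambda$ a coordinate vector, take $A=0$, $t=0$, $c_i=V^{-1}D_iH^{-1}\lambda$ and $\varsigma=1$.
- For $\vartheta=\rho_k$, take $\lambda=0$, $A=A_k$, $t_j=t_{kj}$, $c_i=V^{-1}D_iH^{-1}G_k$ and $\varsigma=p^{-1/2}$.

Condition 2 gives $|(A_kR)_{jj}|\le C/p$, and so $|\rho_k|\le C$. Under either weighting, $V^{-1}$ and $H^{-1}$ have bounded spectral norms. It follows that $|t|+|c_i|\le C\varsigma$.

A mean coefficient under weighting II involves only one response, and for it we read $\Lambda$ as one. With this convention, $\tau=\sqrt\Lambda\,\varsigma$ equals $1$ for a mean coefficient and $p_*^{-1/2}$ for a correlation parameter. Condition 1 gives

$$
\|\omega_i^\vartheta\|_{L^{2+\epsilon}}\le C\tau. \tag{S.6}
$$

By Lyapunov's theorem and Condition 5, the second statement in (2.4) follows from the first.

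**Proof of Theorem 1.** Put $u=b-\beta$, $v_j=|u_j|$ and $\alpha=(1,\rho)$. Let $a(b)$ be given by the second equation of (2.2), and let $\delta=|a(\beta)-\alpha|$, so that $E\delta^2\le C/n$. We work on the event

$$
\max_j\frac1n\sum_ie_{ij}^2\le2,\qquad\delta\le n^{-1/4}.
$$

Its probability tends to one by Chebyshev's inequality and a union bound, because $p=o(n)$.

Define $\psi_{jj'}(b)=n^{-1}\sum_iD_{ij}(b_j)e_{ij'}(b_{j'})$ and $\psi^*_{jj'}(b)=n^{-1}\sum_ie_{ij}(b_j)e_{ij'}(b_{j'})$. On our event, their first two derivatives are bounded when $\max_jv_j\le1$. Let $\kappa_{jj'}$ be $|\psi_{jj'}(\beta)|$ plus the norm of the centred derivative of $\psi_{jj'}$ at $\beta$. Let $\kappa^*_{jj'}$ be the norm of the centred derivative of $\psi^*_{jj'}$ at $\beta$. By (S.1), $\|\kappa_{jj'}\|_{L^4}+\|\kappa^*_{jj'}\|_{L^2}\le Cn^{-1/2}$. Taylor's theorem gives

$$
\psi_{jj'}(b)=\psi_{jj'}(\beta)-\frac1n\sum_iD_{ij}D_{ij'}^\top u_{j'}+O(\kappa_{jj'}^2+v_j^2+v_{j'}^2), \tag{S.7}
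$$

$$
\psi^*_{jj'}(b)=\psi^*_{jj'}(\beta)-R_{jj'}(\bar s_j^\top u_j+\bar s_{j'}^\top u_{j'})+O(\kappa_{jj'}^{*2}+v_j^2+v_{j'}^2). \tag{S.8}
$$

We also have $|\psi_{jj'}(b)|\le\kappa_{jj'}+C(v_j+v_{j'})$ and $|a(b)-\alpha|\le\delta+Cp^{-1}\sum_jv_j$.

Expand $\Sigma(a)^{-1}$ in a Neumann series about $R^{-1}$, and take absolute values entry by entry. By Condition 6, there is a deterministic nonnegative matrix $\Pi$ with $\|\Pi\|_\infty\le C$ such that, for $|a-\alpha|\le c$,

$$
|(R^{-1})_{jj'}|\le\Pi_{jj'},\qquad|\{\Sigma(a)^{-1}-R^{-1}\}_{jj'}|\le|a-\alpha|\,\Pi_{jj'}.
$$

After division by $n$, the $j$th block of the first equation in (2.2) is $\sum_{j'}[\Sigma\{a(b)\}^{-1}]_{jj'}\psi_{jj'}(b)$. Let $\bar\eta=n^{-1}\sum_i\eta_i$. For small $\max_jv_j$, (S.7) shows that this block equals

$$
\{H(\bar\eta-u)\}_j+O\Big(\sum_{j'}\Pi_{jj'}\{\kappa_{jj'}^2+v_j^2+v_{j'}^2+|a(b)-\alpha|^2\}\Big).
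$$

Multiplying by $H^{-1}$, the equations become $u=\bar\eta+\mathcal R(u)$, where $\mathcal R$ is continuous and

$$
|\mathcal R_j(u)|\le y_j+C\delta^2+\sum_{j'}\Pi'_{jj'}v_{j'}^2. \tag{S.9}
$$

Here $\Pi'$ is deterministic and nonnegative with $\|\Pi'\|_\infty\le C$. The variables $y_j\ge0$ do not depend on $u$ and satisfy $\|y_j\|_{L^2}\le C/n$.

By Condition 6 and (S.1), $\|\bar\eta_j\|_{L^4}\le Cn^{-1/2}$. Hence

$$
\max_j(|\bar\eta_j|+y_j)=O_P(p^{1/4}n^{-1/2}+p^{1/2}/n)=o_P(n^{-1/4}).
$$

With probability tending to one, $u\mapsto\bar\eta+\mathcal R(u)$ therefore maps $\{\max_jv_j\le n^{-1/4}\}$ into itself. Brouwer's theorem gives a solution. For it, $\|\Sigma(\hat\alpha)-R\|_\infty\to0$, so $\Sigma(\hat\alpha)$ is positive definite.

Now take any solution with $\max_jv_j\le c$, where $c$ is small and $c\|\Pi'\|_\infty\le1/2$. Put $v_j^0=|\bar\eta_j|+y_j+C\delta$. By (S.9), $v\le v^0+c\Pi'v$ entrywise, so

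$$
v\le v^*=\sum_{l\ge0}(c\Pi')^lv^0,\qquad\|v_j^*\|_{L^2}\le Cn^{-1/2}.
$$

Substituting into (S.9) bounds $|u_j-\bar\eta_j|$ by a variable of mean at most $C/n$, uniformly in $j$. This proves the expansion of $\hat\beta_j$.

Finally, sum (S.8) against $A_k-\rho_kA_0$, whose absolute row sums are at most $C/p$. Since $|G_{kj}|\le C/p$,

$$
\hat\alpha_k-\rho_k\hat\alpha_0=\frac1n\sum_i\xi_{ik}+G_k^\top(u-\bar\eta)+O_P(1/n)=\frac1n\sum_i\xi_{ik}+O_P(1/n).
$$

As $\hat\alpha_0\to1$ in probability and $\sqrt{np}/n\to0$, the expansion of $\hat\rho_k$ follows. ∎

**Proof of Theorems 2 and 3.** Fix a coordinate $\vartheta$. The corresponding entry in Step 4 of Section 3 is

$$
F_i(\zeta)=\lambda^\top b+e_i(\zeta)^\top Ae_i(\zeta)-\sum_j\check t_j\{e_{ij}^2(\zeta_j)-1\}+\check c_i^\top e_i(\zeta).
$$

Let $\bar F$ be its average over $\mathcal I$. By linearity, the estimator of $\vartheta$ is $\mathcal T\bar F$.

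*The estimated weights.* We claim that

$$
|\check t-t|+\max_i|\check c_i-c_i|=O_P(\varsigma L^{-1/2}). \tag{S.10}
$$

Condition 2 gives $|\{A_k(\check R-R)\}_{jj}|\le C|\check\rho-\rho|/p$, so Lemma 2 handles $\check t$. Under weighting II, $\check c_i$ is either zero or a uniformly Lipschitz function of a single $\check\gamma_j$, and (S.10) follows.

Under weighting I, $P(\mathcal B\ne\emptyset)\le p2^{-m}\to0$, so $\max_j|\check\gamma_j-\gamma_j|=O_P(L^{-1/2})$. By Condition 6, the errors in $\check D_i$, $\check R^{-1}$ and $\check H^{-1}$ are then $O_P(L^{-1/2})$ in spectral norm, uniformly in $i$. Also $|\check G_k-G_k|=O_P\{(pL)^{-1/2}\}$. This proves (S.10).

*The last term of (S.2).* By Lemma 1(c), Lemma 3 applies to $F_i$ with $w_j$ at most

$$
w_j^{(i)}=C\Big(|\lambda_j|+\sum_{j'}|A_{jj'}|+|\check t_j|+|\check c_{ij}|\Big).
$$

It applies to $\bar F$ with the averages of these numbers. In both cases $\sum_jw_j^2=O_P(\varsigma^2)$, uniformly in $i$.

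Under weighting I, $\mathcal B$ is empty with probability tending to one, and $\sum_jw_j=O_P(\sqrt p)$. Under weighting II, with probability tending to one, the $w_j$ are dominated by deterministic numbers with a bounded sum. Since $P(j\in\mathcal B)\le(2C_2)^{-m}$, Markov's inequality then gives $C_2^m\sum_{j\in\mathcal B}w_j=O_P(2^{-m})$. In either case, the last term of (S.2) is $O_P(p_*4^{-m})$. By (3.1), this is $o_P(\tau^2/n)$.

*The gradient.* Independence of the clusters gives

$$
\sum_j\|\nabla_j\bar F(\gamma)-E_0\nabla_j\bar F(\gamma)\|_0^2=O_P(\varsigma^2/n).
$$

The $b_j$ component of $E_0\nabla F_i(\gamma)$ is

$$
\lambda_j-2\{(AR)_{jj}-\check t_j\}s_{ij}-\check c_{ij}D_{ij}.
$$

The $\varphi_j$ component is zero under weighting I, and is $-2\{(AR)_{jj}-\check t_j\}\,\partial\log\sigma/\partial\phi$ under weighting II.

If $(\check t,\check c_i)$ is replaced by $(t,c_i)$, the $\varphi_j$ components vanish. The $b_j$ components then average to zero over $i=1,\dots,n$, because $n^{-1}\sum_iD_i^\top c_i$ equals $\lambda$ for a mean coefficient and $G_k$ for $\rho_k$. By (S.10), this replacement changes the stacked gradient by $O_P(\varsigma L^{-1/2})$. Averaging over $\mathcal I$ instead of all clusters changes it by $O(\varsigma N/n)=O(\varsigma L^{-1/2})$. Therefore $\sum_j\|\nabla_j\bar F(\gamma)\|_0^2=O_P(\varsigma^2/L)$. Since $NL/n\to\infty$, Lemma 3 yields

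$$
\|\mathcal T\bar F-\bar F(\gamma)\|_0^2=O_P\{\tau^2/(NL)\}+o_P(\tau^2/n)=o_P(\tau^2/n). \tag{S.11}
$$

*The expansion.* Given the pilot sample, the variables

$$
F_i(\gamma)-\vartheta-\omega_i^\vartheta=(\check c_i-c_i)^\top e_i-\sum_j(\check t_j-t_j)(e_{ij}^2-1),\qquad i\in\mathcal I, \tag{S.12}
$$

are independent and centred. By Condition 1 and (S.10), their variances are uniformly $O_P(\tau^2/L)$. By (S.6), the difference between the averages of $\omega_i^\vartheta$ over $\mathcal I$ and over all clusters has variance $O(\tau^2N/n^2)$. Combining these facts with (S.11) and the conditional Chebyshev inequality gives

$$
\mathcal T\bar F-\vartheta=\frac1n\sum_{i=1}^n\omega_i^\vartheta+o_P(\tau/\sqrt n).
$$

This proves (2.4).

*The covariance estimator.* Apply Lemma 3 to each $F_i$, using Cauchy's estimate $\|\nabla_jF_i(\gamma)\|_0\le Cw_j^{(i)}$. This gives $\max_i\|\mathcal TF_i-F_i(\gamma)\|_0^2=O_P(\tau^2/N)$. Together with (S.12),

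$$
|\mathcal I|^{-1}\sum_{i\in\mathcal I}(\mathcal TF_i-\vartheta-\omega_i^\vartheta)^2=o_P(\tau^2).
$$

So $\tilde\Omega$ differs by $o_P(1)$ from the sample covariance matrix of the vectors $n^{-1/2}Z\omega_i$, $i\in\mathcal I$. These are independent and centred, with bounded moments of order $2+\epsilon$, and $|\mathcal I|/n\to1$. The weak law of large numbers gives $\tilde\Omega-\Omega=o_P(1)$.

Under Condition 6, $\sum_k(\tilde\rho_k-\rho_k)W_k$ is $o_P(1)$ in spectral norm and $\lambda_{\min}(R)\ge c$. This proves the last claim of Theorem 2. ∎

**Proof of Proposition 1.** The matrix $D_i(b)$ is invertible and free of $i$, so (2.2) gives $\hat\beta_j=\bar Y_j$. Put $f_j=f(\bar Y_j)/f(\beta_j)$. Let $c_{jj'}$ be the sample covariance of $e_{ij}$ and $e_{ij'}$, with divisor $n$. Then $X=\hat\alpha_1-\hat\alpha_0/2$ is an average of $p/3$ independent copies of

$$
c_{12}f_1f_2-\tfrac16(c_{11}f_1^2+c_{22}f_2^2+c_{33}f_3^2).
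$$

Since $f$ is bounded and Lipschitz, $\operatorname{Var}(X)\le C/(np)$ and $\hat\alpha_0\to1$ in probability.

Gaussian sample means and sample covariances are independent. Moreover, $Ef_1f_2\le Ef_1^2=Ef_2^2\le1$, because $f$ is maximal at $\pi/2$. Hence

$$
EX\le-\tfrac16(1-1/n)(Ef_3^2-1)\le-cE|\sin\bar Y_3|^{1+\nu}\le-cn^{-(1+\nu)/2}.
$$

Thus $\sqrt{np}\,X$ has bounded variance and mean at most $-c(p/n^\nu)^{1/2}$.

Suppose either statement in (2.4) held. As $\Omega$ is bounded, $\sqrt{np}\,X=\hat\alpha_0\sqrt{np}(\hat\rho_1-\rho_1)$ would have a centred normal limit along a subsequence. A tight sequence with bounded variance is bounded in $L^2$, so its means would tend to zero along that subsequence. This contradicts the bound on the mean. ∎

**Proof of Theorem 4.** Code each pair by signs $(X,X')$ with $EX=\cos y$ and $EX'=0$, where $y\in[\pi/3,2\pi/3]$. With correlation $\rho$, its mass function is $(1+X\cos y+\rho XX'\sin y)/4$. The likelihood of $n$ observations of the pair is

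$$
\mathcal L_0(y)\prod_{i=1}^n(1+\rho B_i),\qquad \mathcal L_0(y)=\prod_{i=1}^n\frac{1+X_i\cos y}{4},\qquad B_i=\frac{X_iX_i'\sin y}{1+X_i\cos y}.
$$

Write it as $\mathcal L_0+\rho\mathcal L_1+\mathcal L_0\mathcal R_\rho$, where $\mathcal L_1=\mathcal L_0\sum_iB_i$. Both $\mathcal L_0$ and $\mathcal L_1$ are trigonometric polynomials in $y$ of degree at most $n$. The first is even and the second is odd.

Under $\mathcal L_0(y)$, the $B_i$ are independent with mean zero and variance one, and $|B_i|\le2$. So for $n\rho^2\le1$,

$$
E\mathcal R_\rho^2=(1+\rho^2)^n-1-n\rho^2\le n^2\rho^4. \tag{S.13}
$$

We now construct two priors on $y$. Let $\pi_0$ be uniform on the nodes $y_a=\pi/3+a\pi/(6n)$, $a=0,\dots,2n$. The trigonometric Lagrange polynomials

$$
\ell_a(y)=\prod_{a'\ne a}\frac{\sin\{(y-y_{a'})/2\}}{\sin\{(y_a-y_{a'})/2\}}
$$

satisfy $|\ell_a|\le(6n)^{2n}/\{a!(2n-a)!\}\le17^{2n}$ on the real line. Put $\varepsilon=17^{-2n}/(2n+1)$ and

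$$
\pi_1(\{y_a\})=\frac{1+\varepsilon}{2n+1}-\varepsilon\int\ell_a(-y)\,d\pi_0(y)\ge0.
$$

Interpolation is exact for trigonometric polynomials $\Phi$ of degree at most $n$, so

$$
\int\Phi\,d\pi_1=\int\{(1+\varepsilon)\Phi(y)-\varepsilon\Phi(-y)\}\,d\pi_0(y).
$$

Thus $\pi_1$ is a probability measure. It agrees with $\pi_0$ on even $\Phi$, and multiplies the integral of odd $\Phi$ by $1+2\varepsilon$.

Take $\rho^{(0)}=p^{-1/4}/(4n)$ and $\rho^{(1)}=\rho^{(0)}/(1+2\varepsilon)$. For $s=0,1$, let $P_s$ be the law of the data from one pair when $y\sim\pi_s$ and $\rho=\rho^{(s)}$. The terms $\mathcal L_0+\rho\mathcal L_1$ contribute equally to $P_0$ and $P_1$. Put $\bar{\mathcal L}=\int\mathcal L_0\,d\pi_0=\int\mathcal L_0\,d\pi_1$. Since $(1-2\rho^{(0)})^n\ge1/2$, we have $P_0\ge\bar{\mathcal L}/2$. Summing over outcomes, the Cauchy–Schwarz inequality and (S.13) give

$$
\chi^2(P_1,P_0)\le4\sum_{s=0}^1\ \sum_{\text{outcomes}}\frac{\big(\int\mathcal L_0\mathcal R_{\rho^{(s)}}\,d\pi_s\big)^2}{\bar{\mathcal L}}\le8n^2(\rho^{(0)})^4\le\frac1{32p}.
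$$

Draw $y$ independently for each of the $p/2$ pairs. The two resulting laws of the full data are mixtures over $\mathcal P_{n,p}$. Their $\chi^2$ divergence is at most $\exp(1/64)-1$, so their total variation distance is below $1/5$. Under one of them, any estimator therefore errs by at least $(\rho^{(0)}-\rho^{(1)})/2$ with probability at least $2/5$. The same then holds for some member of $\mathcal P_{n,p}$. Finally, since $2\log17<6$,

$$
\frac{\rho^{(0)}-\rho^{(1)}}2\ge\frac{p^{-1/4}\,17^{-2n}}{8n(2n+1)}\ge p^{-1/4}\exp(-6n)
$$

for large $n$. ∎
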